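# The Dimension-Free Oracle Complexity of Convex Programs with Bounded Curvature in All but $k$ Directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mehrotra and Ozevin [15] sought a curvature condition under which a method of centers converges linearly on nonsmooth convex programs, but their condition implies differentiability. We ask only that, at each point, the curvature be at most $\gamma$ along some subspace of codimension $k$. The subspace is unknown and may change arbitrarily from point to point. We give a method of centers that, when the problem constants are known, minimizes such a function over a ball of radius $r$ to a sufficiently small accuracy $\epsilon$ with $O((k+1)r\sqrt{\gamma/\epsilon})$ subgradient evaluations. Under quadratic growth with modulus $\mu\le\gamma/2$ it needs $O((k+1)\sqrt{\gamma/\mu}\,\ln(1/\epsilon))$ evaluations. Both bounds are optimal up to absolute constants, even for randomized methods, provided that the dimension is large and, in the second case, the Lipschitz bound is not too small.

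**Key Words:** Nonsmooth Convex Programming, Method of Centers, Oracle Complexity, Lower Bounds

## 1. Introduction

The subject of this paper is the problem

$$(P)\quad\begin{cases}\textit{minimize} & f(x)\\ \textit{subject to} & x\in Q,\end{cases}$$

where $f:\mathbb R^n\to\mathbb R$ is convex and possibly nondifferentiable. We write $f^*$ for the optimal value. Functional constraints are treated in Corollary 4.1.

For an integer $k\ge0$ and $\gamma>0$, let $\mathcal C(k,\gamma)$ be the class of convex functions with the following property. For every $x\in\mathbb R^n$ there are a vector $p_x$ and a subspace $U_x$ of codimension at most $k$ such that

$$f(x+u)\le f(x)+p_x^Tu+\frac\gamma2\|u\|^2+o(\|u\|^2)\qquad\text{as }u\to0,\ u\in U_x. \tag{1.1}$$

Neither continuity of $U_x$ nor uniformity of the remainder is required. For a $C^2$ function, (1.1) says that at most $k$ eigenvalues of the Hessian exceed $\gamma$. Every convex function on $\mathbb R^n$ belongs to $\mathcal C(n,\gamma)$. Our assumptions are:

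**A1** $Q$ is a known nonempty closed convex subset of $\{x\mid\|x\|\le r\}$.

**A2** An *evaluation* at $x\in Q$ returns $f(x)$ and an arbitrary subgradient. All subgradients on $Q$ have norm at most $G$.

**A3** $f\in\mathcal C(k,\gamma)$.

**A4** For some $\mu\ge0$ and some optimal $x^*$, we have $f(x)-f^*\ge\frac\mu2\|x-x^*\|^2$ on $Q$. This is no restriction when $\mu=0$.

The constants $r,G,k,\gamma,\mu$ are known, but the subspaces $U_x$ are not. Under A1–A4, Theorem 4.1 shows that

$$O\left((k+1)\left[\ln\Big(2+\frac{Gr}\epsilon\Big)+\min\Big\{r\sqrt{\frac\gamma\epsilon},\ \sqrt{\frac\gamma\mu}\,\ln\Big(2+\frac{\mu r^2}\epsilon\Big)\Big\}\right]\right) \tag{1.2}$$

evaluations suffice to find an $\epsilon$-optimal point. The hidden constant is absolute. For $k=0$ and small $\epsilon$ these are the rates of Nesterov's accelerated method [17]. For $k=n$ and $\gamma\to0$ we recover the cutting plane bound $O(n\ln(Gr/\epsilon))$ [16].

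Section 5 shows that the factor $k+1$ must multiply the accelerated rate when $Q$ is a ball, $n$ is large, $\epsilon$ is small and $G$ is not too small. This differs from the quadratic case, where $k$ large eigenvalues cost the conjugate gradient method only $k$ additional steps [1]. The lower bound also allows a separate curvature bound in every codimension. In the same regime it gives a threshold: if the bound on the $j$th curvature is $\mu(2+\kappa j^{-a})$, the decay is of no help for $a<2$, and it replaces $\sqrt\kappa$ by $\kappa^{1/a}$ for $a>2$.

Our starting point is the paper of Mehrotra and Ozevin [15]. Prompted by the ill-behaved central paths of Gilbert, Gonzaga and Karas [6], they adapted Huard's method of centers [9] to subgradient information. They obtained a linear rate with a constant that can be exponentially large. Their Assumption A7 bounds the linearization error of every subgradient by a multiple of $\|y-x\|^2$ in all directions. Since this error is nonnegative, A7 forces differentiability in the interior of the feasible region. Condition (1.1) keeps their quadratic error bound but allows kinks.

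Several other works obtain fast rates from hidden smoothness. The subspace $U_x$ is related to the $\mathcal U$-space of Lemaréchal, Oustry and Sagastizábal [12]. Han and Lewis [8] and Davis and Jiang [3] proved local linear or nearly linear convergence under regularity conditions at the solution. Zhang and Sra [22] proved global linear convergence for functions with finitely many unknown smooth pieces and quadratic growth, and Lin and Zhang [13] gave an accelerated method for that class. Condition (1.1) includes functions that are piecewise smooth on $\mathbb R^n$, and it needs neither finitely many pieces nor an active manifold. Doikov, Stich and Jaggi [4] and Liu et al. [14] exploit the spectrum of the Hessian, but for nonquadratic functions their bounds depend on how fast the Hessian varies.

Our centers are a regularized form of the inscribed ellipsoid centers of Tarasov, Khachiyan and Erlikh [20]. A regularized determinant is also used in [18], and Gladin [7] adapts cutting planes to the dimension of the observed subgradients. Target levels come from Lemaréchal, Nemirovskii and Nesterov [11], and their combination with acceleration comes from Lan [10]. The upper bound adds two ingredients: a global consequence of the pointwise condition (1.1), and a recursive form of acceleration that loses no logarithmic factor.

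Section 2 gives examples and describes the algorithm. Section 3 contains the geometric lemmas, and Section 4 proves (1.2). The lower bound is proved in Section 5, and Section 6 discusses what remains open.

## 2. Basics

Throughout, $d=k+1$, $\mathbb B$ is the Euclidean unit ball, and $\ln^+t=\max\{0,\ln t\}$.

**Proposition 2.1**

*(a) If $f_i\in\mathcal C(k_i,\gamma_i)$ for $i=1,\dots,m$, then $\sum f_i\in\mathcal C(\sum k_i,\sum\gamma_i)$ and $\max f_i\in\mathcal C(m-1+\sum k_i,\max\gamma_i)$.*

*(b) Let $f=h\circ F$ be convex, where $h:\mathbb R^k\to\mathbb R$ is $H$-Lipschitz and $F$ has a $\beta$-Lipschitz Jacobian. Then $f\in\mathcal C(k,H\beta)$.*

*(c) Let $f$ be convex and $g(x)\in\partial f(x)$. Suppose that $k+1$ sets cover $\mathbb R^n$, and that $f(y)\le f(x)+g(x)^T(y-x)+\frac\gamma2\|y-x\|^2$ whenever $x$ and $y$ lie in the same set. Then $f\in\mathcal C(k,\gamma)$.*

**Proof.** For (a), intersect the subspaces at $x$. For the maximum, also impose $p_1^Tu=\dots=p_m^Tu$, where $p_i$ is the vector in (1.1) for $f_i$. For (b), take $p_x=0$ and let $U_x$ be the kernel of the Jacobian. For (c), consider the sets whose closures contain $x$. For each of them, let $p_i$ be a limit point of $g$ along a sequence in the set converging to $x$. Let $U_x$ be the subspace on which all the $p_i^Tu$ agree. ■

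Fix an *anchor* $c\in Q$ and a radius $\sigma>0$. For a symmetric positive definite matrix $B$ with eigenvalues $b_1\le\dots\le b_n$, the ellipsoid $E(w,B)=w+B\mathbb B$ has *cost*

$$\Phi(w,B)=\frac{\|w-c\|^2}{\sigma^2}+\sum_{j=1}^n\ln^+\frac\sigma{b_j}.$$

The *potential* of a closed convex set $P$ is

$$\Psi(P)=\inf\{\Phi(w,B)\mid w\in Q,\ E(w,B)\subseteq P\},$$

with $\inf\emptyset=+\infty$. Reducing the eigenvalues that exceed $\sigma$ to $\sigma$ shrinks the ellipsoid and does not change its cost. We may therefore impose $B\preceq\sigma I$, and the infimum is attained when it is finite. The point $w$ of a minimizing pair is called a *center* of $P$. For a polyhedron, computing it is a convex determinant maximization problem that needs no evaluation of $f$.

### 2.1 The Algorithm

The algorithm works in phases $s=0,1,\dots$. Let

$$\Delta_s=2Gr\,(3/4)^s,\qquad R_s^2=\min\{4r^2,\ 2\Delta_s/\mu\},$$

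where the second entry is $+\infty$ if $\mu=0$. Let $D_s$ be the least nonnegative integer such that $N_s=4^{D_s}$ satisfies $N_s\ge R_s\sqrt{\gamma/\Delta_s}$, and put

$$\sigma_s=\frac{R_s}{36\sqrt{dN_s}}.$$

These definitions give

$$N_s\le N_{s+1}\le4N_s,\qquad\sigma_{s+1}\le\sigma_s\le3\sigma_{s+1}. \tag{2.1}$$

Phase $s$ starts with a point $x^s\in Q$ and a polyhedron $P_s$. We write $\Phi_s$ and $\Psi_s$ for the cost and potential with anchor $x^s$ and radius $\sigma_s$. The phase has the target level $z_s=f(x^s)-\Delta_s/2$. It collects a set $\mathcal A_s$ of affine functions, called *cuts*, which define

$$\begin{aligned}P^-&=\{x\in P_s\mid a(x)\le z_s\ \text{ for all }a\in\mathcal A_s\},\\ P^+&=\{x\in P_s\mid a(x)\le f(x^s)+\Delta_s/8\ \text{ for all }a\in\mathcal A_s\}.\end{aligned}$$

The cuts are shared by all calls of the following procedure. We refer to $i$ as the *height* of the call.

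**Procedure** Descend$(i,\phi,x)$.

If $i=0$, repeat:

1. If $\Psi_s(P^-)>\Psi_s(P^+)+2000\,dN_s$, *interrupt* the whole phase.
2. Let $w$ be a center of $P^-$. Evaluate $\phi(w)$ and $g\in\partial\phi(w)$.
3. If $\phi(w)\le z_s$, return $w$. Otherwise add $a(y)=\phi(w)+g^T(y-w)$ to $\mathcal A_s$.

If $i\ge1$, perform the following steps twice and then return $x$:

1. Define $\tilde\phi(y)=4\phi\big(x+\tfrac14(y-x)\big)-3\phi(x)$.
2. Set $y\leftarrow$ Descend$(i-1,\tilde\phi,x)$ and $x\leftarrow x+\tfrac14(y-x)$.

**Algorithm.**

Initialization: Choose $x^0\in Q$, evaluate $f(x^0)$, and set $P_0=\mathbb R^n$ and $s=0$.

DO UNTIL $\Delta_s\le\epsilon$

1. Set $\mathcal A_s=\emptyset$ and $x=x^s$.
2. Repeat $x\leftarrow$ Descend$(D_s,f,x)$ a total of $2^{D_s}$ times, unless interrupted.
3. Set $x^{s+1}=x^s$ if the phase was interrupted, and $x^{s+1}=x$ otherwise.
4. Set $P_{s+1}=P^+$ and $s\leftarrow s+1$.

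LOOP

The output is the last $x^s$. Each function $\phi$ passed to the procedure is a rescaled and shifted copy of $f$. Evaluating it at a point of $Q$ takes one evaluation of $f$ in $Q$, and the subgradient returned for $f$ is also a subgradient of $\phi$. The updated point in a call of positive height has value $\frac34\phi(x)+\frac14\tilde\phi(y)$, which is already known. Thus, after initialization, evaluations occur only at height zero.

## 3. Building Blocks for Convergence Analysis

### 3.1 Discs in Level Sets

We first turn the infinitesimal condition (1.1) into a statement at every scale, using a maximum principle argument.

**Lemma 3.1** *Let $f\in\mathcal C(k,\gamma)$, $x\in\mathbb R^n$ and $\tau>0$. Every subspace $V$ of dimension $d$ contains a vector $v$ with $\|v\|=\tau$ and $f(x+v)\le f(x)+\gamma\tau^2/2$.*

**Proof.** Suppose not. By compactness there is $\gamma'>\gamma$ such that $\varphi(v)=f(x+v)-\gamma'\|v\|^2/2$ exceeds $\varphi(0)$ on the sphere of radius $\tau$ in $V$. Hence $\varphi$ attains its minimum over $V\cap\tau\mathbb B$ at some $v$ with $\|v\|<\tau$. Since $\dim V>k$, there is a unit vector $u\in V\cap U_{x+v}$. For small $t$, (1.1) gives

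$$0\le\varphi(v+tu)+\varphi(v-tu)-2\varphi(v)\le(\gamma-\gamma')t^2+o(t^2),$$

which is impossible. ■

The next lemma replaces the varying subspaces $U_x$ by a single subspace. Its proof is in the spirit of the inequalities between inner and outer radii of convex bodies [19].

**Lemma 3.2** *Let $f\in\mathcal C(k,\gamma)$, $x\in\mathbb R^n$ and $h>0$, and put $\rho=\sqrt{h/(9d\gamma)}$. There is a subspace $L$ of codimension at most $4d$ such that*

$$f(x+u)\le f(x)+h\qquad\text{for all }u\in L\cap\rho\mathbb B.$$

**Proof.** The closed convex set $Y=\{u\mid f(x+u)\le f(x)+h\}$ has $0$ in its interior, so its polar $Y^\circ$ is compact. It suffices to find a subspace $W$ of dimension at most $4d$ such that every point of $Y^\circ$ is within distance $1/\rho$ of $W$. Indeed, every $u\in W^\perp\cap\rho\mathbb B$ then lies in $Y^{\circ\circ}=Y$.

Suppose that there is no such $W$. Choose $a_1,\dots,a_{4d}\in Y^\circ$ spanning a parallelepiped of largest $4d$-dimensional volume. This volume is positive. By maximality, each $a_i$ is farther than $1/\rho$ from the span of the others. Hence the dual basis $a_1^*,\dots,a_{4d}^*$ of their span satisfies $\|a_i^*\|<\rho$.

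Let $A$ be the matrix with the $2d$ independent columns $a_{2i}^*-a_{2i-1}^*$. Its squared singular values sum to at most $8d\rho^2$, so each of the $d$ smallest is at most $8\rho^2$. On the span $Z$ of the corresponding right singular vectors,

$$\|At\|^2\le8\rho^2\|t\|^2\le16d\rho^2\|t\|_\infty^2.$$

Put $V=AZ$ and $\tau=4\sqrt d\,\rho$. If $v=At\in V$ has norm $\tau$, then $\|t\|_\infty\ge1$. Since $a_{2i}^Tv=t_i$ and $a_{2i-1}^Tv=-t_i$, some $a_j^Tv$ is at least $1$. Thus $v$ is not interior to $Y$, and $f(x+v)\ge f(x)+h$. Lemma 3.1 now gives $h\le\gamma\tau^2/2=8h/9$, a contradiction. ■

### 3.2 Increase of the Potential Function

The following is the counterpart, for our potential, of the volume reduction theorem in [20].

**Lemma 3.3** *Let $w$ be a center of $P$, and let $P'\subseteq P$ be a closed convex set that does not contain $w$. Then $\Psi(P')\ge\Psi(P)+1/33$.*

**Proof.** We may assume that $\sigma=1$ and that $\Psi(P')$ is finite. Let $E=E(w,B)$ and $E'=E(w',B')$ be optimal for $P$ and $P'$, with $B,B'\preceq I$. Put

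$$e=w'-w,\qquad\bar w=\tfrac12(w+w'),\qquad C=(B^{-1}B'^2B^{-1})^{1/2}.$$

Then $E'=w'+BC\,\mathbb B$ and $\det C=\det B'/\det B$. Also $\bar w\in Q$, and

$$\|\bar w-c\|^2=\tfrac12\|w-c\|^2+\tfrac12\|w'-c\|^2-\tfrac14\|e\|^2. \tag{3.1}$$

We construct an ellipsoid in $P$, centered at $\bar w$, whose cost is at most

$$\tfrac12\Psi(P)+\tfrac12\Psi(P')-\tfrac12\ln\tfrac{33}{32}. \tag{3.2}$$

Since its cost is at least $\Psi(P)$ and $\ln\frac{33}{32}\ge\frac1{33}$, this proves the lemma.

Suppose first that $C$ has an eigenvalue below $1/4$. The ellipsoid $\bar w+\frac12B(I+C)\mathbb B$ lies in $\frac12(E+E')\subseteq P$, and its semiaxes are at most $1$. If $c_j$ are the eigenvalues of $C$, the logarithmic part of its cost is

$$-\tfrac12\ln\det B-\tfrac12\ln\det B'-\sum_j\ln\frac{1+c_j}{2\sqrt{c_j}}.$$

Every term of the sum is nonnegative, and one is at least $\ln\frac54$. Together with (3.1), this gives (3.2).

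Now suppose that $C\succeq I/4$, and let $X=BCB+ee^T/8$. For a vector $g$, put

$$\alpha=\|Bg\|,\qquad\alpha'=\|CBg\|=\|B'g\|,\qquad t=\tfrac12(\alpha'-\alpha),\qquad\eta=\tfrac12g^Te.$$

The support function of $\mathrm{conv}(E\cup E')-\bar w$ at $g$ equals

$$\max\{\alpha-\eta,\ \alpha'+\eta\}=\tfrac12(\alpha+\alpha')+|t+\eta|.$$

Its square is at least

$$\alpha\alpha'+t^2+(t+\eta)^2\ \ge\ g^TBCBg+\eta^2/2\ =\ g^TXg.$$

Hence $E(\bar w,X^{1/2})\subseteq P$.

Since $g^TBCBg\le\alpha\alpha'\le\|g\|^2$, at most one eigenvalue of $X$ exceeds $1$, and that eigenvalue is at most $1+\|e\|^2/8$. The logarithmic part of the cost is therefore at most $-\frac12\ln\det X+\|e\|^2/16$.

Finally, $w\notin E'$ implies that $v=(BC)^{-1}e$ has norm at least $1$. Therefore

$$\det X=\det B\,\det B'\,\big(1+\tfrac18v^TCv\big)\ge\tfrac{33}{32}\det B\,\det B'.$$

Combining these estimates with (3.1) gives (3.2). ■

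## 4. Analysis of the Algorithm

Assumptions A1–A4 hold throughout this section.

**Lemma 4.1** *In phase $s$:*

*(a) There are at most $2^{-i}N_s$ calls of height $i$.*

*(b) The function $\phi$ of such a call belongs to $\mathcal C(k,4^i\gamma/N_s)$. Every cut $a$ generated during the call satisfies $a\le\phi\le f$ on $\mathbb R^n$.*

*(c) If the phase ends without interruption, then $f(x^{s+1})\le f(x^s)-\Delta_s/4$.*

**Proof.** There are at most $2^{D_s}2^{D_s-i}$ calls of height $i$, which is (a). Passing from $\phi$ to $\tilde\phi$ divides the curvature constant by $4$, and convexity gives $\tilde\phi\le\phi$. This proves (b).

For (c), define $\theta_0=1$ and $1-\theta_i=(1-\theta_{i-1}/4)^2$. We claim that the output $x'$ of Descend$(i,\phi,x)$ satisfies

$$\phi(x')-z_s\le(1-\theta_i)(\phi(x)-z_s).$$

This is clear for $i=0$. For $i\ge1$ we have $\tilde\phi(x)=\phi(x)$, so by induction each of the two updates satisfies

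$$\tfrac34\phi(x)+\tfrac14\tilde\phi(y)-z_s\le(1-\theta_{i-1}/4)(\phi(x)-z_s).$$

The claim follows.

From $\theta_i=\frac12\theta_{i-1}(1-\theta_{i-1}/8)$ we get $\theta_i\le2^{-i}$, and then $2^i\theta_i\ge1-\frac18\sum_{j\ge0}2^{-j}=\frac34$. After the $2^{D_s}$ top calls, $f(x)-z_s\le e^{-3/4}\Delta_s/2\le\Delta_s/4$. ■

At any moment of phase $s$, let

$$P^*=\{x\mid a(x)\le f^*+\Delta_t/8\ \text{ for all }t\le s\text{ and }a\in\mathcal A_t\}.$$

Since $f^*\le f(x^t)$, we have $P^*\subseteq P^+$. The next lemma shows that $P^*$ is thin in few directions, and very thin in fewer still. This is the purpose of the recursion.

**Lemma 4.2** *For every integer $l\ge0$ there is a subspace $L_l$ of codimension at most $4d+240\,dN_s2^{-l}$ such that $x^*+(L_l\cap2^{2-l}\sigma_s\mathbb B)\subseteq P^*$.*

**Proof.** Apply Lemma 3.2 at $x^*$, with $h=\Delta_t/8$, to the function of a call of height $i$ in phase $t$. The square of the resulting radius is

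$$\frac{\Delta_tN_t}{72\,d\,4^i\gamma}\ \ge\ \frac{4^{-i}R_t^2}{72\,dN_t}\ \ge\ (2^{2-i}\sigma_t)^2.$$

By Lemma 4.1(b), all cuts generated during this call are at most $f^*+\Delta_t/8$ on a disc about $x^*$ of radius $2^{2-i}\sigma_t$ and codimension at most $4d$.

For each $t\le s$, let $i_t$ be the largest $i\in\{0,\dots,D_t\}$ with $2^{-i}\sigma_t\ge2^{-l}\sigma_s$. It exists by (2.1). We treat the cuts of phase $t$ using its calls of height $i_t$.

When $i_t=D_t$, the function of these calls is $f$ itself. The subspace obtained for the latest such phase serves all such phases, because its tolerance $\Delta_t/8$ is the smallest. This contributes codimension at most $4d$.

In each remaining phase $D_t\ge1$, so $N_t/R_t<4\sqrt{\gamma/\Delta_t}$. The maximality of $i_t$ shows that such a phase has at most $2^{1-l}\sigma_sN_t/\sigma_t$ calls of height $i_t$. Summing over these phases,

$$\sum_t\frac{N_t}{\sigma_t}\le36\sqrt{dN_s}\sum_{t\le s}4\sqrt{\frac\gamma{\Delta_t}}\le36\sqrt{dN_s}\cdot30\sqrt{\frac\gamma{\Delta_s}}\le\frac{30N_s}{\sigma_s}.$$

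So there are at most $60N_s2^{-l}$ further subspaces, each of codimension at most $4d$. Let $L_l$ be the intersection of all the subspaces chosen. ■

**Lemma 4.3** *Suppose that $\|x^s-x^*\|\le R_s$, and let $E(w,B)$ be an ellipsoid with $w\in Q$. Then $\frac16E(w,B)+\frac56P^*$ contains an ellipsoid $E(\bar w,\bar B)$ with $\bar w\in Q$ and*

$$\Phi_s(\bar w,\bar B)\le\frac{\|w-x^s\|^2}{6\sigma_s^2}+\sum_{j\le\min\{4d,n\}}\ln^+\frac{\sigma_s}{b_j}+2000\,dN_s. \tag{4.1}$$

**Proof.** Let $\Pi_l$ be the orthogonal projector onto $L_l$, and put

$$B^*=\sum_{l\ge0}2^{-l-1}\,\big(2^{2-l}\sigma_s\Pi_l\big).$$

The weights $2^{-l-1}$ sum to one, so $x^*+B^*\mathbb B\subseteq P^*$ by Lemma 4.2. The required inclusion therefore holds with $\bar w=\frac16w+\frac56x^*$ and $\bar B=\frac16B+\frac56B^*$. By convexity,

$$\frac{\|\bar w-x^s\|^2}{\sigma_s^2}\le\frac{\|w-x^s\|^2}{6\sigma_s^2}+1296\,dN_s.$$

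Since $\bar B\succeq B/6$, its $4d$ smallest eigenvalues contribute at most $4d\ln6\le8d$ more than the sum in (4.1).

We also have $\bar B\succeq4^{-l}\sigma_s\Pi_l$ for every $l$. Hence at most $240\,dN_s2^{-l}$ of the other eigenvalues lie below $4^{-l}\sigma_s$. Their contribution is at most

$$\ln4\sum_{l\ge0}240\,dN_s2^{-l}\le666\,dN_s.$$

Adding the three estimates gives (4.1). ■

**Lemma 4.4** *Every phase terminates, and $f(x^s)-f^*\le\Delta_s$ for all $s$. Moreover,*

$$\Psi_s(P_{s+1})\le4000\,dN_s+4ds, \tag{4.2}$$

$$\Psi_s(P_{s+1})\le\Psi_{s+1}(P_{s+1})+4000\,dN_s. \tag{4.3}$$

**Proof.** We use induction. By A1 and A2, $f(x^0)-f^*\le\Delta_0$. Suppose that $f(x^s)-f^*\le\Delta_s$. Then A1 and A4 give $\|x^s-x^*\|\le R_s$, so Lemma 4.3 applies throughout phase $s$.

Every cut has slope at most $G$ and is at most $f^*$ at $x^*$. Thus $P^*$ contains the ball about $x^*$ of radius $\Delta_s/(8G)$. Apply Lemma 4.3 to this ball, noting that $8G\sigma_s\le\Delta_0$ and $\ln(\Delta_0/\Delta_s)\le s$. We obtain $\Psi_s(P^+)\le4000\,dN_s+4ds$ at all times. By Lemma 3.3, each cut raises $\Psi_s(P^-)$ by at least $1/33$. The interruption test therefore allows only finitely many cuts. So the phase terminates, and (4.2) holds.

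Next suppose that $f(x^s)-f^*\ge3\Delta_s/4$. The cuts of $\mathcal A_s$ are then at most $z_s-\Delta_s/8$ on $P^*$, and they are at most $z_s+5\Delta_s/8$ on $P^+$. Both sets lie in $P_s$, so

$$\tfrac16P^++\tfrac56P^*\subseteq P^-.$$

Applying Lemma 4.3 to an optimal ellipsoid of $P^+$ gives $\Psi_s(P^-)\le\Psi_s(P^+)+2000\,dN_s$, and the phase is not interrupted.

Consequently, an interruption implies $f(x^{s+1})-f^*=f(x^s)-f^*<\Delta_{s+1}$. If there is no interruption, Lemma 4.1(c) gives $f(x^{s+1})-f^*\le\Delta_{s+1}$. This completes the induction.

To prove (4.3), apply Lemma 4.3 at the end of phase $s$ to an ellipsoid $E(w,B)$ that attains $\Psi_{s+1}(P_{s+1})$. The resulting ellipsoid lies in $P_{s+1}$. Since $\|x^{s+1}-x^s\|\le2R_s$, (2.1) gives

$$\frac{\|w-x^s\|^2}{6\sigma_s^2}\le\frac{\|w-x^{s+1}\|^2}{\sigma_{s+1}^2}+1728\,dN_s.$$

Replacing $\sigma_s$ by $\sigma_{s+1}$ in the sum in (4.1) lowers it by at most $4d\ln3$. This yields (4.3). ■

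**Theorem 4.1** *Under A1–A4, the algorithm returns $x\in Q$ with $f(x)-f^*\le\epsilon$. The number of evaluations is bounded by (1.2), with an absolute constant.*

**Proof.** The accuracy follows from Lemma 4.4. Let $S$ be the number of phases, so that $S=O(\ln(2+Gr/\epsilon))$. We may assume that $S\ge1$.

At the start of phase $s$ we have $P^-=P_s$. Each cut raises $\Psi_s(P^-)$ by at least $1/33$. Just before the last cut, the test was passed with some $P^+\supseteq P_{s+1}$. Hence

$$|\mathcal A_s|\le1+33\big[\Psi_s(P_{s+1})-\Psi_s(P_s)+2000\,dN_s\big].$$

This also holds if the phase makes no cut. Using $\Psi_0(P_0)=0$, inequality (4.3) for $s<S-1$, and (4.2) for $s=S-1$, we get

$$\sum_{s<S}\big[\Psi_s(P_{s+1})-\Psi_s(P_s)\big]\le4000\,d\sum_{s<S}N_s+4dS.$$

At most $N_s$ evaluations in phase $s$ produce no cut. The total number of evaluations is therefore $O(d\sum_{s<S}N_s)$.

Now $N_s\le1+4R_s\sqrt{\gamma/\Delta_s}$. Since $R_s\le2r$ and $\Delta_s>\epsilon$, a geometric sum gives

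$$\sum_{s<S}R_s\sqrt{\gamma/\Delta_s}=O\big(r\sqrt{\gamma/\epsilon}\big).$$

If $\mu>0$, the phases with $\Delta_s>2\mu r^2$ contribute $O(\sqrt{\gamma/\mu})$ in the same way. There are $O(\ln(2+\mu r^2/\epsilon))$ other phases, and each contributes $\sqrt{2\gamma/\mu}$. This proves (1.2). ■

We now return to the form of the problem studied in [15].

**Corollary 4.1** *Consider maximizing $c_0(x)$ subject to $c_i(x)\ge0$, $i=1,\dots,m$, and $\|x\|\le r$. Suppose that each $-c_i$, $i=0,\dots,m$, belongs to $\mathcal C(k_i,\gamma)$, has subgradients bounded by $G$ on the ball, and can be evaluated anywhere in the ball. Suppose also that a point $\hat x$ of the ball with $c_i(\hat x)\ge\nu>0$ for $i\ge1$ is known, and put $\lambda=2Gr/\nu$.*

*Then a feasible $\epsilon$-optimal point can be found within the bound (1.2), with $k=m+\sum_{i=0}^mk_i$ and with $\gamma$ and $G$ multiplied by $1+\lambda$. For $\mu$ one may take zero or a modulus of strong concavity of $c_0$.*

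**Proof.** Let $v(x)=\max\{0,-c_1(x),\dots,-c_m(x)\}$ and $f=-c_0+\lambda v$. By Proposition 2.1(a), Theorem 4.1 applies to $f$ on the ball. Let $x$ be its output, and put $t=v(x)/(v(x)+\nu)$. The point $x'=(1-t)x+t\hat x$ is feasible, and

$$-c_0(x')\le-c_0(x)+2Grt\le f(x)\le f^*+\epsilon.$$

Since $f^*\le-c_0(y)$ for every feasible $y$, the point $x'$ is $\epsilon$-optimal. ■

**Remark.** The spherical constraint, which supplies regularity in [15], can also supply A4. Let $Q$ be the ball, and suppose that $\|x^*\|=r$ and $-\mu x^*\in\partial f(x^*)$ with $\mu>0$. Then $f(x)-f^*\ge\mu\,x^{*T}(x^*-x)\ge\frac\mu2\|x-x^*\|^2$ on $Q$. In this case the algorithm converges linearly without strong convexity.

## 5. Analysis of the Lower Bound

In this section $Q$ is the ball of radius $r$ and $\mu>0$. We prescribe a curvature bound in every codimension through a sequence

$$\infty\ge\gamma_1\ge\gamma_2\ge\dots\ge2\mu,\qquad\text{not all infinite}. \tag{5.1}$$

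We say that $f$ *has profile* $(\gamma_j)$ if $f\in\mathcal C(j-1,\gamma_j)$ whenever $\gamma_j$ is finite. For a $C^2$ function this means that the $j$th largest Hessian eigenvalue is everywhere at most $\gamma_j$. Define

$$\Lambda=\Big(\sum_{j\ge1}\frac\mu{j^3\gamma_j}\Big)^{-1/2}.$$

By (5.1), $\Lambda\ge1$. Dividing all functions by $\mu$, we assume that $\mu=1$ in the construction and its lemmas.

### 5.1 A Hard Function

As in the classical lower bounds [16, 17], our function reveals one coordinate per evaluation. As in Drori and Taylor [5], it is defined by a maximization over a simplex. The new element is a penalty on the simplex that is strongly convex in all but a few coordinates.

For $q>0$ and $\pi,p\ge0$, let

$$\chi_q(\pi,p)=\big(\max\{0,\pi^{2/3}-qp\}\big)^2+3\pi^{4/3},\qquad\Omega_q=\{(\pi,p)\mid\pi\ge0,\ 0\le qp\le\pi^{2/3}\}.$$

The set $\Omega_q$ is convex, and it shrinks as $q$ grows. Put $\beta_i=\Lambda^2/(i^3\gamma_i)$, so that $\sum_i\beta_i=1$, and define

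$$\chi(\pi,p)=\pi+\sum_{i\ge1}\beta_i\,\chi_{i/8}(\pi,p).$$

The series converges uniformly on $[0,1]^2$. Clearly $\chi(0,0)=0$ and $\chi(\pi,p)\ge\pi$.

**Lemma 5.1** *On $[0,1]^2$ the following hold.*

*(a) The function $\chi-\pi^{4/3}$ is convex.*

*(b) If $\gamma_j$ is finite and $A_j=\Lambda^2/(128\gamma_j)$, then $\chi-A_jp^2/2$ is convex on $\Omega_{j/4}$.*

*(c) The function $\chi$ is $7$-Lipschitz in $\pi$. It is nonincreasing and $(\Lambda/2)$-Lipschitz in $p$.*

**Proof.** In the interior of $\Omega_q$, the Hessian of $\chi_q$ in the variables $(\pi,qp)$ is

$$\begin{pmatrix}\frac{16}9\pi^{-2/3}+\frac49qp\,\pi^{-4/3}&-\frac43\pi^{-1/3}\\[2pt]-\frac43\pi^{-1/3}&2\end{pmatrix}.$$

It remains positive semidefinite when $\frac49\pi^{-2/3}$ is subtracted from the first diagonal entry. Outside $\Omega_q$ we have $\chi_q-\pi^{4/3}=2\pi^{4/3}$. For $\pi>0$ the function $\chi_q$ is $C^1$, and a line meets the curve $qp=\pi^{2/3}$ at most twice. Hence $\chi_q-\pi^{4/3}$ is convex, which gives (a).

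The Hessian also remains positive semidefinite when, instead, $1$ is subtracted from the second diagonal entry. Thus $\chi_q-q^2p^2/2$ is convex on $\Omega_q$. Part (b) follows because $\Omega_{j/4}\subseteq\Omega_{i/8}$ for $i\le2j$, and

$$\sum_{j<i\le2j}\beta_i\Big(\frac i8\Big)^2=\sum_{j<i\le2j}\frac{\Lambda^2}{64\,i\gamma_i}\ge A_j.$$

For (c), note that $0\le\partial_\pi\chi_q\le16/3$ and $-2q\le\partial_p\chi_q\le0$. Since $\gamma_i\ge2$,

$$\sum_i\frac{i\beta_i}4\le\frac14\Big(\Lambda+\sum_{i>\Lambda}\frac{\Lambda^2}{2i^2}\Big)\le\frac\Lambda2.\qquad■$$

Set

$$b=\frac1{2304},\qquad M=b\Lambda,\qquad\omega=\frac M{M+1},$$

so that $\sum_{i\ge1}\omega^i=M$. Fix an integer $J$ with $\omega^{2J}\le1/2$, and orthonormal vectors $v_1,\dots,v_J\in\mathbb R^n$. Write $x_t=v_t^Tx$. Let $\zeta_1,\dots,\zeta_{J+1}$ be the positive geometric sequence with ratio $\omega$ and $\sum_{t\le J}\zeta_t^2=r^2$. Put $x^*=\sum_{t\le J}\zeta_tv_t$, and define the linear forms

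$$y_t(x)=\sum_{t<l\le J}\zeta_lx_l-2M\zeta_tx_t\quad(t\le J),\qquad y_{J+1}(x)=0.$$

Let $\Sigma$ be the unit simplex in $\mathbb R^{J+1}$. For $p\in\Sigma$, let $\pi_t=\sum_{l\ge t}p_l$, with $\pi_{J+2}=0$. Define

$$\psi(p)=b\sum_{t=1}^{J+1}\zeta_t^2\,\chi(\pi_t,p_t),\qquad F(x)=\max_{p\in\Sigma}\big[p^Ty(x)-\psi(p)\big],$$

$$f(x)=\tfrac12\|x-x^*\|^2+F(x). \tag{5.2}$$

By Lemma 5.1(a), $\psi$ is strictly convex. Hence the maximizer $p(x)$ is unique and continuous in $x$, and $f$ is differentiable and $1$-strongly convex.

**Lemma 5.2** *We have $f(x)-f(x^*)\ge\frac12\|x-x^*\|^2$ for all $x$, and $\|\nabla f\|\le4r\sqrt\Lambda$ on $Q$.*

**Proof.** Let $e$ be the last vertex of $\Sigma$. All its tail sums $\pi_1,\dots,\pi_{J+1}$ equal one. For $p\in\Sigma$, Lemma 5.1(c) and the identity $1-\pi_t=\sum_{l<t}p_l$ give

$$\begin{aligned}\psi(e)-\psi(p)&\le7b\sum_{t\le J+1}\zeta_t^2(1-\pi_t)+\frac{b\Lambda}2\sum_{t\le J}\zeta_t^2p_t\\&\le\Big(7bM+\frac M2\Big)\sum_{t\le J}\zeta_t^2p_t\ \le\ M\sum_{t\le J}\zeta_t^2p_t.\end{aligned}$$

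Since $y_t(x^*)\le-M\zeta_t^2$ for $t\le J$, it follows that $F(x^*)=-\psi(e)$. Also $F(x)\ge-\psi(e)$ for every $x$. This proves the first claim.

Next, $r^2=\zeta_1^2(1-\omega^{2J})/(1-\omega^2)\ge\zeta_1^2(M+1)/4$. Thus, on $Q$,

$$\|\nabla f\|\le2r+\max_t\|\nabla y_t\|\le3r+2M\zeta_1\le(3+4\sqrt M)\,r\le4r\sqrt\Lambda.\qquad■$$

**Lemma 5.3** *The function $f$ has profile $(\gamma_j)$.*

**Proof.** Fix $x$ and an index $j$ with $\gamma_j$ finite. Let $p=p(x)$, $q=j/4$ and

$$I=\{t\mid\pi_t>0,\ qp_t\ge\pi_t^{2/3}\}.$$

For $t\in I$, concavity of the cube root gives

$$\pi_t^{1/3}-\pi_{t+1}^{1/3}\ge\tfrac13\pi_t^{-2/3}p_t\ge\frac1{3q}.$$

Over all $t$, the differences on the left are nonnegative and sum to one. Hence $|I|\le3q<j$, and $U_x=\{u\mid y_t(u)=0\text{ for }t\in I\}$ has codimension at most $j-1$.

For $t\notin I$, every $p'\in\Sigma$ close enough to $p$ has $(\pi_t',p_t')\in\Omega_q$. If $\pi_t>0$, this follows from the strict inequality $qp_t<\pi_t^{2/3}$. If $\pi_t=0$, it follows from $qp_t'\le q\pi_t'\le(\pi_t')^{2/3}$ for small $\pi_t'$.

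The point $p$ minimizes $H(p')=\psi(p')-p'^Ty(x)$ over $\Sigma$. By Lemma 5.1(b), all $p'\in\Sigma$ near $p$ therefore satisfy

$$H(p')-H(p)\ge\frac{bA_j}2\sum_{t\notin I}\zeta_t^2(p_t'-p_t)^2.$$

For small $u\in U_x$, take $p'=p(x+u)$. Maximizing over each difference $p_t'-p_t$ separately gives

$$F(x+u)-F(x)-p^Ty(u)=(p'-p)^Ty(u)-\big[H(p')-H(p)\big]\le\frac1{2bA_j}\sum_t\frac{y_t(u)^2}{\zeta_t^2}.$$

For $t\le J$ we have $y_t(u)/\zeta_t=\sum_{i\ge1}\omega^iu_{t+i}-2Mu_t$, where $u_l=0$ for $l>J$. By the triangle inequality, the last sum is at most $9M^2\|u\|^2$. Hence the curvature of $f$ along $U_x$ is at most

$$1+\frac{9M^2}{bA_j}=1+1152\,b\gamma_j=1+\frac{\gamma_j}2\le\gamma_j.\qquad■$$

For $t\le J$, define $f_t$ as in (5.2), with the maximum restricted to the face $\pi_{t+1}=0$. The form $y_l(x)-x^{*T}x$ involves only $x_1,\dots,x_l$, and $\|x^*\|=r$. Since the weights $p_l$ sum to one, the function $f_t$ is determined by $v_1,\dots,v_t$.

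**Lemma 5.4** *Let $\eta>0$ satisfy $6M\zeta_1\eta<b\zeta_{J+1}^2$. Then $f=f_t$ on the open set where $|x_l|<\eta$ for $t\le l\le J$.*

**Proof.** On this set, $|y_l(x)|\le3M\zeta_1\eta$ for all $l\ge t$. Suppose that $p\in\Sigma$ has $\pi_{t+1}>0$, and move all this mass to index $t$. The linear term changes by at most $6M\zeta_1\eta\,\pi_{t+1}$.

In $\psi$, the terms before $t$ are unchanged. Term $t$ does not increase, because $\pi_t$ is fixed and $p_t$ grows. The later terms, whose sum was at least $b\zeta_{t+1}^2\pi_{t+1}$, become zero. The objective thus strictly increases, so $p$ was not the maximizer. ■

### 5.2 The Complexity Bounds

The proof below uses the random rotation argument of Woodworth and Srebro [21] and Carmon et al. [2]. We return to general $\mu>0$.

**Theorem 5.1** *Let $(\gamma_j)$ satisfy (5.1), let $T\ge0$ be an integer, and let $n$ be sufficiently large. Consider any randomized method that makes at most $T$ evaluations in the ball $Q$ and returns a point $x\in Q$. There is a differentiable $\mu$-strongly convex function $f$ with profile $(\gamma_j)$ and $\|\nabla f\|\le4\mu r\sqrt\Lambda$ on $Q$ such that, with probability at least $9/10$,*

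$$f(x)-f^*\ge\frac{\mu r^2}8\exp\Big(-\frac{4608\,T}\Lambda\Big).$$

**Proof.** Take $\mu=1$. Choose $J$ with $\omega^{2(J-T)}\le1/2$, and choose $\eta\le\zeta_J/4$ as in Lemma 5.4. Neither depends on $n$. Let $v_1,\dots,v_J$ be a uniformly random orthonormal system. By Lemmas 5.2 and 5.3, the function (5.2) has the stated regularity for every such system.

We may assume that the method makes exactly $T$ queries $x^1,\dots,x^T$, and we denote its output by $x^{T+1}$. Consider an auxiliary run in which query $t$ is answered using $f_t$. In this run $x^t$ depends only on the random seed and $v_1,\dots,v_{t-1}$. Given these, each $v_l$ with $l\ge t$ is uniform on the unit sphere of a subspace of dimension $n-t+1$. Hence

$$\mathbb E\,(v_l^Tx^t)^2\le\frac{r^2}{n-J}.$$

If $n\ge J+10J^2r^2/\eta^2$, Markov's inequality and a union bound show that, with probability at least $9/10$,

$$|v_l^Tx^t|<\eta\qquad\text{for all }t\le T+1\text{ and }t\le l\le J.$$

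On this event, Lemma 5.4 and induction on $t$ show that the auxiliary run coincides with the run on $f$. By Lemma 5.2,

$$f(x^{T+1})-f^*\ge\frac12\sum_{T<l\le J}(\zeta_l-\eta)^2\ge\frac14\sum_{T<l\le J}\zeta_l^2\ge\frac{r^2}8\,\omega^{2T}\ge\frac{r^2}8\,e^{-2T/M}.$$

By averaging, some fixed orthonormal system gives this bound with probability at least $9/10$ over the seed. ■

For a class of functions on the ball, let $T^*(\epsilon)$ be the least number of evaluations with which, in every dimension, some randomized method finds an $\epsilon$-optimal point of each member with probability at least $1/2$. For a sequence (5.1), put $K=\min_jj\sqrt{\gamma_j/\mu}$.

**Corollary 5.1** *The following hold for all sufficiently small $\epsilon$, with the other data fixed. The hidden constants are absolute, except that in (d) they depend on $a$.*

*(a) For the class given by A1–A3, $T^*(\epsilon)=\Theta\big((k+1)\,r\sqrt{\gamma/\epsilon}\big)$.*

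*(b) Let $\mu>0$ and $G\ge5\mu r\sqrt K$. For the functions with profile $(\gamma_j)$ that satisfy A2 and A4,*

$$\Omega\big(\Lambda\ln(1/\epsilon)\big)\le T^*(\epsilon)\le O\big(K\ln(1/\epsilon)\big),\qquad\frac K{\sqrt{2+\ln K}}\le\Lambda\le\sqrt2\,K.$$

*(c) In (b), let $\gamma_j=\infty$ for $j\le k$ and $\gamma_j=\gamma\ge2\mu$ for $j>k$, which is the class given by A1–A4. Then $T^*(\epsilon)=\Theta\big((k+1)\sqrt{\gamma/\mu}\,\ln(1/\epsilon)\big)$.*

*(d) In (b), let $\gamma_j=\mu(2+\kappa j^{-a})$, where $\kappa\ge1$, $a\ge0$ and $a\ne2$. Then $T^*(\epsilon)=\Theta\big(\kappa^{1/\max\{2,a\}}\ln(1/\epsilon)\big)$.*

**Proof.** We use the elementary estimate

$$\frac1{2j^2}\le\sum_{i\ge j}\frac1{i^3}\le\frac3{2j^2}. \tag{5.3}$$

We begin with (b). Applying (5.3) at an index $j$ that attains $K$ gives $\Lambda\le\sqrt2K$. In the other direction,

$$\frac\mu{j^3\gamma_j}\le\min\Big\{\frac1{jK^2},\ \frac1{2j^3}\Big\},$$

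and splitting the sum at $K$ gives $\Lambda^{-2}\le(2+\ln K)/K^2$. The upper bound on $T^*$ is Theorem 4.1, with $k+1$ equal to an index that attains $K$. The lower bound is Theorem 5.1, which applies because $4\mu r\sqrt\Lambda\le G$.

In (c), $K=(k+1)\sqrt{\gamma/\mu}$, and (5.3) gives $\Lambda\ge\sqrt{2/3}\,K$.

In (d), $\Lambda^{-2}\le\sum_j\min\{j^{a-3}/\kappa,\ j^{-3}\}$. This sum is $O(1/\kappa)$ for $a<2$ and $O(\kappa^{-2/a})$ for $a>2$. The matching bounds on $K$ follow by taking $j=1$ and $j=\lceil\kappa^{1/a}\rceil$, respectively.

In (a), the upper bound is Theorem 4.1. For the lower bound, apply Theorem 5.1 to the sequence in (c), with $\mu=32\epsilon/r^2$. For small $\epsilon$ we have $\gamma\ge2\mu$ and $\Lambda=\Theta((k+1)r\sqrt{\gamma/\epsilon})$. The gradient bound $4\mu r\sqrt\Lambda$ tends to zero with $\epsilon$, so it is eventually at most $G$. Whenever $T\le\Lambda/4608$, the error is at least $4\epsilon/e>\epsilon$ with probability at least $9/10$. ■

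## 6. Conclusions

A quadratic error bound of the kind proposed in [15] need only hold infinitesimally, and in all but $k$ directions, for a method of centers to converge at the accelerated rate. The size and motion of the exceptional curvature do not enter the bound. In high dimension and at high accuracy, under the conditions of Corollary 5.1, the exceptional directions cost a factor of order $k+1$, and no method can reduce this factor.

We have counted evaluations only. The algorithm uses exact centers and known problem constants, its numerical constants are large, and it does not follow the trajectory of the logarithmic barrier. The lower bound concerns the whole class $\mathcal C(k,\gamma)$, so it does not exclude faster methods for the subclasses in Proposition 2.1. For a general profile, including the borderline decay $a=2$, our bounds leave a gap of at most $O(\sqrt{2+\ln K})$.
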